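# On the shape of regular coderivatives in parametric equilibria without constant rank

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider generalized equations over sets given by smooth inequalities, with a surjective derivative in the parameter. Under the Mangasarian–Fromovitz and constant rank constraint qualifications, the regular coderivative of the solution map is described by one small linear system. We determine what can happen without the rank condition. For metric projections onto sets given by convex $C^2$ inequalities with a Slater point, the nonempty values of the regular coderivative are exactly the nonempty compact convex semialgebraic sets, up to translation and appending zero coordinates. All of them occur, in a suitable dimension, for convex quadratic systems whose active gradients are linearly independent at every point but one. Consequently, B-stationarity cannot in general be expressed by a finite disjunction of linear or semidefinite systems. If the multipliers form a segment, a semidefinite description exists, but it may have to be of superpolynomial size.

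**Keywords** Parameterized generalized equation · Regular coderivative · Constant rank CQ · Semialgebraic set · Mathematical program with equilibrium constraints

**Mathematics Subject Classification** 49J53 · 90C31 · 90C46 · 14P10

## 1 Introduction

We study the solution map
$$S(x):=\{y\mid 0\in F(x,y)+\widehat N_\Gamma(y)\}\tag{1}$$
of a generalized equation (GE). Here $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^m$ is of class $C^1$ and
$$\Gamma=\{y\in\mathbb R^m\mid q_i(y)\le 0,\ i=1,\dots,s\}\tag{2}$$
with $q_i$ of class $C^2$. The regular coderivative $\widehat D^*S(\bar x,\bar y)$ determines the smooth objectives that have no first-order descent direction along the graph of $S$ at $(\bar x,\bar y)$. A formula for it is therefore an exact first-order condition for the associated mathematical program with equilibrium constraints (MPEC).

Henrion, Outrata and Surowiec [14] found such a formula in the presence of non-unique multipliers. Let $\nabla_xF(\bar x,\bar y)$ be surjective and the $q_i$ convex, and assume the Mangasarian–Fromovitz and constant rank constraint qualifications (MFCQ and CRCQ). By [14, Theorem 4.1],
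$$\widehat D^*S(\bar x,\bar y)(y^*)=\{-(\nabla_xF(\bar x,\bar y))^Tw\mid w\in K,\ L_\lambda^Tw-y^*\in K^0\},\tag{3}$$
where $K$ is the critical cone, $\lambda$ is any multiplier and $L_\lambda$ is the $y$-derivative of the Lagrangian. Each value is thus a polyhedron, described with auxiliary variables by at most $2s$ inequalities.

Nonconvex constraints were treated in [13]. Gfrerer and Outrata [7] then dropped CRCQ and weakened MFCQ. They computed the graphical derivative exactly (see also [5]) and gave an upper estimate of the regular coderivative. Their estimate is exact under further assumptions, for instance if some multiplier is positive on all active constraints. In [8] they introduced the condition 2-LICQ in order to compute limiting coderivatives. They also showed that under MFCQ alone the limiting coderivative is not determined by second-order data. The regular coderivative *is* determined by these data. One might therefore hope for an exact extension of (3) that uses several multipliers, case distinctions or matrix inequalities.

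We show that no finite extension of this type exists. Without CRCQ, every nonempty compact convex semialgebraic set is, up to translation and appending zero coordinates, a value of the regular coderivative of a metric projection. The constraints can be taken linear and convex quadratic, with a Slater point. They satisfy the linear independence constraint qualification (LICQ) at all feasible points except the reference point, and 2-LICQ there in all nonzero tangent directions.

Realization theorems are known for other objects. Bolte, Le, Pauwels and Vaiter [4] obtain every semialgebraic function as the value function of a polynomial bilevel program. Daniilidis, Deville and Tapia-García [6] prescribe Clarke subdifferentials of specially constructed Lipschitz functions. Here the set has to be encoded in the first-order behavior, at one point, of the solution of a strongly convex program. We are not aware of an earlier result of this kind.

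Section 2 collects the tools. Section 3 contains the realization theorem and its consequences for MPECs. In Sect. 4 the multipliers form a segment. The values then have semidefinite descriptions, but the $2s$ inequalities of (3) may have to be replaced by $2^{\Omega(s/\log s)}$, even when the value is a polytope.

We write $\operatorname{Gr}\Phi$ for the graph of a multifunction and $A^0$ for the negative polar cone of a set $A$. The vector of ones is $\mathbf 1$, and $\sigma(u):=\langle\mathbf 1,u\rangle$.

## 2 Definitions and preliminaries

Let $T_A(z)$ be the contingent cone to $A$ at $z$, and let $\widehat N_A(z):=T_A(z)^0$ be the regular normal cone.

**Definition 2.1** The *regular coderivative* of $S$ at $(\bar x,\bar y)\in\operatorname{Gr}S$ is given by
$$\widehat D^*S(\bar x,\bar y)(y^*):=\{x^*\mid (x^*,-y^*)\in\widehat N_{\operatorname{Gr}S}(\bar x,\bar y)\}.$$
For single-valued $S$ we omit $\bar y$. The point $(\bar x,\bar y)$ is *B-stationary* for the minimization of a $C^1$ function $f$ over $\operatorname{Gr}S$ if $-\nabla f(\bar x,\bar y)\in\widehat N_{\operatorname{Gr}S}(\bar x,\bar y)$.

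LICQ holds at $y\in\Gamma$ if the gradients of the active constraints are linearly independent. MFCQ holds if no nontrivial nonnegative combination of them vanishes. CRCQ holds if each subfamily of them has constant rank near $y$.

Following [8, Definition 5 and Proposition 2], *2-LICQ* holds at $\bar y$ in a direction $h\ne0$ if the following is true. Let $y\in\Gamma\setminus\{\bar y\}$ be sufficiently close to $\bar y$, with $(y-\bar y)/\|y-\bar y\|$ sufficiently close to $h/\|h\|$. Then
$$\sum_i\lambda_i\nabla q_i(\bar y)=0,\quad \sum_i\big(\lambda_i\nabla^2q_i(\bar y)h+\mu_i\nabla q_i(\bar y)\big)=0\quad\Longrightarrow\quad\lambda=0,\tag{4}$$
where the sums run over the constraints active at $y$.

Fix $(\bar x,\bar y)\in\operatorname{Gr}S$ and assume MFCQ at $\bar y$. The multiplier set
$$\Lambda:=\{\lambda\ge0\mid F(\bar x,\bar y)+(\nabla q(\bar y))^T\lambda=0,\ \langle\lambda,q(\bar y)\rangle=0\}$$
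is a nonempty polytope, whose vertex set we denote by $\mathcal E$. The critical cone $K:=T_\Gamma(\bar y)\cap\{F(\bar x,\bar y)\}^\perp$ is polyhedral. For $\lambda\in\Lambda$ put
$$H_\lambda:=\sum_i\lambda_i\nabla^2q_i(\bar y),\qquad L_\lambda:=\nabla_yF(\bar x,\bar y)+H_\lambda,$$
$$R_\lambda:=\{h\in K\mid\langle h,H_\lambda h\rangle\ge\langle h,H_\mu h\rangle\ \text{for all }\mu\in\mathcal E\}.$$

**Theorem 2.1** ([7, Theorem 1]; see also [8, Theorem 2]) *Under MFCQ at $\bar y$,*
$$T_{\operatorname{Gr}\widehat N_\Gamma}(\bar y,-F(\bar x,\bar y))=\{(h,H_\lambda h+\nu)\mid\lambda\in\Lambda,\ h\in R_\lambda,\ \nu\in N_K(h)\}.$$

The next statement is the polar form of this result of Gfrerer and Outrata. We include its derivation.

**Proposition 2.1** *Assume MFCQ at $\bar y$ and let $\nabla_xF(\bar x,\bar y)$ be surjective. Then*
$$\widehat D^*S(\bar x,\bar y)(y^*)=\{-(\nabla_xF(\bar x,\bar y))^Tw\mid w\in K,\ L_\lambda^Tw-y^*\in R_\lambda^0\ \text{for all }\lambda\in\mathcal E\}.\tag{5}$$
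*In particular, this set is closed, convex and semialgebraic.*

*Proof* Put $\mathcal N:=\widehat N_{\operatorname{Gr}\widehat N_\Gamma}(\bar y,-F(\bar x,\bar y))$. A pair $(w^*,w)$ lies in $\mathcal N$ if and only if
$$\langle w^*+H_\lambda w,h\rangle+\langle w,\nu\rangle\le0$$
for all $\lambda,h,\nu$ as in Theorem 2.1. Taking $h=0$ gives $w\in K$, and for such $w$ it suffices to test $\nu=0$. If $h\in R_\lambda$, then $\lambda$ is a convex combination of vertices $\mu$ with $h\in R_\mu$. Hence it also suffices to test $\lambda\in\mathcal E$.

The graph of $S$ is the preimage of $\operatorname{Gr}\widehat N_\Gamma$ under $(x,y)\mapsto(y,-F(x,y))$, whose Jacobian at $(\bar x,\bar y)$ is surjective. By [18, Exercise 6.7],
$$\widehat N_{\operatorname{Gr}S}(\bar x,\bar y)=\big\{\big(-(\nabla_xF(\bar x,\bar y))^Tw,\ w^*-(\nabla_yF(\bar x,\bar y))^Tw\big)\mid(w^*,w)\in\mathcal N\big\}.\tag{6}$$
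This gives (5). The cones $R_\lambda^0$ are semialgebraic by the Tarski–Seidenberg theorem, and $(\nabla_xF(\bar x,\bar y))^T$ is injective. The last assertion follows. □

Formula (5) involves polars of nonconvex cones, and so infinitely many inequalities. The following notion describes the finite formulas that one would like to have instead.

**Definition 2.2** A *semidefinite representation of size $r$* of a set $C$ is a description
$$C=\{a\mid\exists\,\xi:\ (a,\xi)\in\mathcal A,\ \mathcal M(a,\xi)\succeq0\},$$
where $\mathcal A$ is an affine subspace and $\mathcal M$ is an affine map into the symmetric $r\times r$ matrices. The representation is *linear* if the values of $\mathcal M$ are diagonal.

Semidefinite representability is preserved by affine images and preimages, finite intersections, polars and convex hulls of finite unions [17, Chap. 3]. Scheiderer [20] proved that some compact convex semialgebraic sets have no semidefinite representation.

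We need two further facts from algebraic geometry.

- Every closed semialgebraic set is a finite union of sets defined by finitely many non-strict polynomial inequalities [3, Theorem 2.7.2].
- For every irreducible reduced variety $\mathcal X$ over $\mathbb R$, there are a smooth variety $\mathcal Y$ over $\mathbb R$ and a proper morphism $\mathcal Y\to\mathcal X$ that is an isomorphism outside a closed subvariety $\mathcal X'\ne\mathcal X$ (Hironaka [15]).

## 3 When linear independence fails at a single point

All our examples have the form
$$\Gamma=\{(v,t)\in\mathbb R^{m-1}\times\mathbb R\mid v\in W,\ \tfrac12\langle v,Q_iv\rangle-t\le0\ \ (i=0,\dots,k)\}.\tag{7}$$
The $Q_i$ are symmetric and positive definite. The set $W$ is a polyhedral cone with nonempty interior, given by homogeneous linear inequalities with nonzero normals. This system has a Slater point, so MFCQ holds everywhere.

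We take $F(x,y)=y-x$, so that $S$ is the metric projection $P_\Gamma$, and fix
$$\bar x=(0,-1),\qquad\bar y=(0,0).$$
The multipliers of the linear constraints vanish, because $W$ has an interior point. Those of the quadratic constraints fill the unit simplex, and $K=W\times\{0\}$. With
$$R_i:=\{v\in W\mid\langle v,Q_iv\rangle\ge\langle v,Q_jv\rangle\ \text{for all }j\},$$
formula (5) becomes
$$\widehat D^*P_\Gamma(\bar x)(c,0)=\{(w,0)\mid w\in W,\ \langle(I+Q_i)w-c,v\rangle\le0\ \text{for all }i\text{ and }v\in R_i\}.\tag{8}$$

The region $R_0$ can easily be made complicated. However, the regions together cover $W$, and the inequalities from the other regions may hide those from $R_0$. The next statement shows that a linear error bound, condition (b), allows us to prevent this.

**Proposition 3.1** *Let $C\subset\mathbb R^d$ be a nonempty compact subset of the open positive orthant. Let $Z\subset\mathbb R^N$ be a polyhedral cone with nonempty interior, and let $e\in Z$ satisfy $\langle e,z\rangle>0$ on $Z\setminus\{0\}$. Given quadratic forms $g_1,\dots,g_k$ on $\mathbb R^N$, a matrix $\Pi\in\mathbb R^{d\times N}$ and $\beta\in\mathbb R^N$, put*
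$$\Delta:=\{z\in Z\mid\langle e,z\rangle=1\},\quad g^+:=\max\{0,g_1,\dots,g_k\},\quad\varphi(a,z):=\langle a,\Pi z\rangle-\langle\beta,z\rangle .$$
*Assume that*

(a) *$g^+(e)=0$, $\Pi e=0$ and $\langle\beta,e\rangle=0$;*

(b) *there is $M>0$ with $\varphi(a,z)\le Mg^+(z)$ for all $a\in C$ and $z\in\Delta$;*

(c) *for each $a\notin C$ there is $z\in\Delta$ with $g^+(z)=0$ and $\varphi(a,z)>0$.*

*Write $v=(u,z)\in\mathbb R^d\times\mathbb R^N$ and define symmetric matrices $E,B_0,\dots,B_k$ by*
$$E:=\begin{pmatrix}0&\Pi\\ \Pi^T&0\end{pmatrix},\quad B_0:=0,\quad\langle v,B_iv\rangle:=g_i(z)-\sigma(u)^2-2\sigma(u)\langle e,z\rangle\quad(i\ge1).\tag{9}$$
*Then there are $\tau,\gamma>0$ such that, for all sufficiently small $\varepsilon>0$, the set (7) with*
$$W=\mathbb R^d_+\times Z,\qquad Q_i=I+\varepsilon(E+\tau B_i)$$
*satisfies $\widehat D^*P_\Gamma(\bar x)(c,0)=C\times\{0\}$ for $c=(\gamma\mathbf 1,\varepsilon\beta)$.*

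*Proof* Since $C\times\Delta$ is compact, we may enlarge $M$ so that also $\varphi\le M$ on this set. Choose $\tau$ and $\gamma$ such that
$$\tau\sigma(a)\ge M,\qquad\gamma\ge2a_j+1\qquad\text{for all }a\in C\text{ and all }j.$$
Let $\varepsilon\le1/(3M)$ be so small that all $Q_i$ are positive definite. For $w=(a,b)$ and $v=(u,z)$ we have
$$\langle(I+Q_0)w-c,v\rangle=\langle2a-\gamma\mathbf 1+\varepsilon\Pi b,u\rangle+2\langle b,z\rangle+\varepsilon\varphi(a,z).\tag{10}$$
Moreover,
$$R_0=\{(u,z)\in W\mid g^+(z)\le\sigma(u)^2+2\sigma(u)\langle e,z\rangle\}.\tag{11}$$

Suppose that $(w,0)$ belongs to the set (8). By (a) we have $(0,e)\in R_0$, and (10) gives $\langle b,e\rangle\le0$. As $b\in Z$, it follows that $b=0$. Now test with $v=(0,z)$, where $z\in\Delta$ and $g^+(z)=0$. This gives $\varphi(a,z)\le0$, so $a\in C$ by (c).

Conversely, let $a\in C$, $w=(a,0)$ and $v=(u,z)\in W$. By (10),
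$$\langle(I+Q_0)w-c,v\rangle\le-\sigma(u)+\varepsilon\varphi(a,z).\tag{12}$$
For $i\ge1$, definition (9) yields $\langle B_iw,v\rangle=-\sigma(a)(\sigma(u)+\langle e,z\rangle)$. Hence
$$\langle(I+Q_i)w-c,v\rangle\le\varepsilon\big(\varphi(a,z)-M\langle e,z\rangle\big)\le0 .$$
Thus the inequalities in (8) with $i\ge1$ hold on all of $W$.

It remains to show that the right-hand side of (12) is nonpositive for $v\in R_0$. This is clear if $z=0$. Otherwise we may assume by homogeneity that $z\in\Delta$. Then (b) and (11) give
$$\varphi(a,z)\le M\min\{1,\sigma(u)^2+2\sigma(u)\}\le3M\sigma(u).$$
Since $3M\varepsilon\le1$, the proof is complete. □

Slack variables readily produce quadratic systems satisfying (a) and (c). Their solution sets may be singular, however, and then (b) can fail. We remove the singularities first. The lemma below is a semialgebraic variant of the uniformization theorem (cf. [2]), and its proof uses standard devices.

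**Lemma 3.1** *Let $X\subset\mathbb R^r$ be nonempty, compact, convex and semialgebraic. Then there are a map $p=(p_1,\dots,p_k):\mathbb R^l\to\mathbb R^k$ with polynomial components of degree at most two, and an affine map $\pi:\mathbb R^l\to\mathbb R^r$, such that*

- *$V:=p^{-1}(0)$ is compact and $\pi(V)=X$;*
- *$\nabla p$ is surjective at each point of $V$;*
- *$p_1+\dots+p_k$ is affine.*

*Proof* Call a compact set *qualified* if it is the common zero set of finitely many polynomials whose gradients are linearly independent at each of its points.

*Step 1.* We show that every compact real algebraic set $A$ is a finite union of polynomial images of qualified sets. We use induction on $\dim A$, starting from the empty set, and may assume that $A$ is irreducible.

Let $\mathcal X$ be the affine variety defined by the vanishing ideal of $A$. Take $\varrho:\mathcal Y\to\mathcal X$ and $\mathcal X'$ from Hironaka's theorem. On real points,
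$$A=\varrho(\mathcal Y(\mathbb R))\cup\mathcal X'(\mathbb R).$$
The induction hypothesis applies to $\mathcal X'(\mathbb R)$. The manifold $\mathcal Y(\mathbb R)$ is compact because $\varrho$ is proper.

Fix $\eta\in\mathcal Y(\mathbb R)$ and embed an affine open neighborhood of $\eta$ as a closed subvariety of an affine space with coordinates $\xi$. There $\varrho$ is given by polynomials. By smoothness, in some open ball around $\eta$ the real points of this subvariety are the zeros of a polynomial map $\psi$ with surjective Jacobian. By Sard's theorem there is $\delta>0$, smaller than the radius of the ball, such that the equations
$$\psi(\xi)=0,\qquad\|\xi-\eta\|^2+\theta^2=\delta^2$$
define a qualified set. Its projection to the $\xi$-space is a neighborhood of $\eta$ in $\mathcal Y(\mathbb R)$. Finitely many such neighborhoods cover $\mathcal Y(\mathbb R)$, which proves the claim.

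*Step 2.* The set $X$ is a finite union of compact sets of the form $\{\xi\mid\psi_j(\xi)\ge0\ \forall j\}$. Each of these is the projection of the compact algebraic set $\{(\xi,\theta)\mid\psi_j(\xi)=\theta_j^2\ \forall j\}$. By Step 1,
$$X=\pi_1(V_1)\cup\dots\cup\pi_J(V_J)$$
with nonempty qualified sets $V_j$ and polynomial maps $\pi_j$. The product of the $V_j$ and the unit sphere of $\mathbb R^J$ is qualified. Since $X$ is convex, it is the image of this product under
$$\pi(\xi^1,\dots,\xi^J,\theta):=\sum_j\theta_j^2\,\pi_j(\xi^j).$$

*Step 3.* Suppose that a defining polynomial contains a monomial of degree above two, or that a component of $\pi$ contains one of degree above one. Replace a factor $\xi_i\xi_j$ of this monomial by a new variable $\theta$, and append the equation $\theta-\xi_i\xi_j=0$. The replacement adds a polynomial multiple of the new equation to the polynomial concerned. Hence the new zero set is a graph over the old one, it is qualified, and its image is still $X$.

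After finitely many such operations, all equations have degree at most two and $\pi$ is affine. Finally, append one more variable $\theta$ and the polynomial $\theta-\sum_ip_i$, where the $p_i$ are the polynomials obtained so far. All previous properties persist, and the sum of all defining polynomials is now $\theta$. □

We can now prove the main result.

**Theorem 3.1** *Let $C\subset\mathbb R^d$ be a nonempty compact convex semialgebraic subset of the open positive orthant. There are $m>d$ and symmetric matrices $G_0,\dots,G_k$ such that, for all sufficiently small $\varepsilon>0$, the system (7) with $W=\mathbb R^{m-1}_+$ and $Q_i=I+\varepsilon G_i$ has the following properties.*

(1) *For some $y^*\in\mathbb R^m$ one has $\widehat D^*P_\Gamma(\bar x)(y^*)=C\times\{0\}$.*

(2) *LICQ holds at every point of $\Gamma\setminus\{\bar y\}$.*

(3) *At $\bar y$, MFCQ holds, and 2-LICQ holds in every nonzero direction of $T_\Gamma(\bar y)$. All constraints are active at $\bar y$, and the family of all their gradients has constant rank.*

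*Proof* *Step 1: encoding the valid inequalities.* The set
$$X:=\Big\{(\xi,\alpha)\in\mathbb R^d\times\mathbb R\ \Big|\ \|\xi\|\le1,\ \max_{a\in C}\langle a,\xi\rangle\le\alpha\le\max_{a\in C}\|a\|\Big\}$$
is compact, convex and semialgebraic, and it contains the origin. By separation, $a\in C$ if and only if $\langle a,\xi\rangle\le\alpha$ for all $(\xi,\alpha)\in X$. Take $p$, $\pi$ and $V\subset\mathbb R^l$ from Lemma 3.1.

Put $N:=l+1$, $Z:=\mathbb R^N_+$ and $e:=\mathbf 1$, so that $\Delta$ is the unit simplex. Identify $\mathbb R^l$ affinely with the affine hull of $\Delta$ in such a way that $V$ lies in the relative interior of $\Delta$ and some point of $V\cap\pi^{-1}(0)$ becomes $e/N$.

Multiplying lower-order terms by powers of $\langle e,z\rangle$, we extend the $p_i$ to quadratic forms on $\mathbb R^N$, and $\pi$ to a linear map $z\mapsto(\Pi z,\langle\beta^0,z\rangle)$. There is a vector $\ell$ with $\sum_ip_i(z)=\langle\ell,z\rangle$ on $\Delta$. By construction,
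$$p(e)=0,\qquad\Pi e=0,\qquad\langle\beta^0,e\rangle=\langle\ell,e\rangle=0,\tag{13}$$
$$C=\{a\mid\langle a,\Pi z\rangle\le\langle\beta^0,z\rangle\ \text{for all }z\in V\}.\tag{14}$$
If $z\in Z\setminus\{0\}$ and $p(z)=0$, then $z$ is a positive multiple of a point of $V$. Hence all its coordinates are positive and $\nabla p(z)$ is surjective.

*Step 2: a generic recombination of the equations.* For $\Theta\in\mathbb R^{k\times k}$ and $v=(u,z)$, put $b_0(v,\Theta):=0$ and
$$b_i(v,\Theta):=(\Theta p(z))_i-\sigma(u)^2-2\sigma(u)\langle e,z\rangle\qquad(i=1,\dots,k).$$
Let $\Phi$ be the relative interior of a face of $\mathbb R^{d+N}_+$. Let $J\subset\{0,\dots,k\}$ have at least two elements, and let $i_0:=\min J$. On $\{v\in\Phi\mid p(z)\ne0\}\times\mathbb R^{k\times k}$ consider
$$\Psi_{\Phi,J}(v,\Theta):=\big(b_i(v,\Theta)-b_{i_0}(v,\Theta)\big)_{i\in J\setminus\{i_0\}}.$$
Its partial derivative in $\Theta$ is surjective, because $\Theta\mapsto\Theta p(z)$ maps onto $\mathbb R^k$. By the parametric transversality theorem [12, Chap. 2, §3], zero is a regular value of $\Psi_{\Phi,J}(\cdot,\Theta)$ for almost every $\Theta$.

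Fix a matrix $\Theta$ with this property for all of the finitely many pairs $(\Phi,J)$. We take it so close to the identity that it is invertible and $\omega:=\Theta^{-T}\mathbf 1$ has positive coordinates. Define $g:=\Theta p$. Then
$$\sum_i\omega_ig_i(z)=\langle\ell,z\rangle\qquad\text{for }z\in\Delta.\tag{15}$$

*Step 3: proof of (1).* There is $\kappa_0$ with $\operatorname{dist}(z,V)\le\kappa_0\|p(z)\|$ on $\Delta$. Near $V$ this follows from Lyusternik's theorem, applied on the affine hull of $\Delta$. Away from $V$ it follows by compactness.

For $a\in C$, the functions $z\mapsto\langle a,\Pi z\rangle-\langle\beta^0,z\rangle$ are uniformly Lipschitz and nonpositive on $V$. Hence there is $\kappa_1>0$ such that, for all $a\in C$ and $z\in\Delta$,
$$\langle a,\Pi z\rangle-\langle\beta^0,z\rangle\le\kappa_1\sum_i\omega_i|g_i(z)|\le2\kappa_1\sigma(\omega)g^+(z)-\kappa_1\langle\ell,z\rangle .$$
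The second inequality uses $|g_i|\le2g^+-g_i$ and (15). Thus condition (b) of Proposition 3.1 holds with $\beta:=\beta^0-\kappa_1\ell$. Condition (a) follows from (13). Condition (c) follows from (14), since $g$ and $\langle\ell,\cdot\rangle$ vanish on $V$. Proposition 3.1 now gives (1), with $G_i:=E+\tau B_i$.

*Step 4: proof of (2).* Let $(v,t)\in\Gamma\setminus\{0\}$ with $v=(u,z)$, and let $J$ index the active quadratic constraints. LICQ is obvious if $J$ has at most one element. Otherwise $v\ne0$, and $J$ is the set of indices maximizing $\langle v,B_iv\rangle=b_i(v,\Theta)$.

Let $\Phi$ be the relatively open face containing $v$. Consider a vanishing combination of the active gradients, with coefficients $\lambda_i$ $(i\in J)$ at the quadratic constraints. Its last coordinate gives $\sum_{i\in J}\lambda_i=0$. The coordinates $j$ with $v_j>0$ then show that the derivative of $\sum_{i\in J}\lambda_ib_i(\cdot,\Theta)$ along $\Phi$ vanishes at $v$. There are three cases.

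- If $p(z)\ne0$, then $v$ is a zero of $\Psi_{\Phi,J}(\cdot,\Theta)$, and Step 2 gives $\lambda=0$.
- If $p(z)=0$ and $u\ne0$, then $b_i(v,\Theta)<0$ for all $i\ge1$. So $J=\{0\}$, which was excluded.
- If $p(z)=0$ and $u=0$, then all coordinates of $z$ are positive. Hence $\sum_{i\in J\setminus\{0\}}\lambda_i\nabla g_i(z)=0$. Since $\Theta\nabla p(z)$ is surjective, we again get $\lambda=0$.

The coefficients of the active sign constraints must then vanish too.

*Step 5: proof of (3).* MFCQ has been noted already, and all constraints are active at $\bar y=0$. The gradients of the sign constraints and of any one quadratic constraint span $\mathbb R^m$ at every point. So the full family has constant rank.

Let $h=(v,t)\in T_\Gamma(\bar y)=\mathbb R^m_+$ be nonzero, and let $y$ be as in the definition of 2-LICQ. If $t>0$, only sign constraints are active at $y$, and (4) is trivial.

If $t=0$, put $\hat y:=(v,\frac12\max_i\langle v,Q_iv\rangle)\in\Gamma\setminus\{0\}$. By continuity and homogeneity, every constraint active at $y$ is active at $\hat y$. The first equation in (4) says that $\lambda$ vanishes on the sign constraints and sums to zero on the quadratic ones. The second then shows that $\sum_i\lambda_i(Q_iv,-1)$ is a combination of gradients of sign constraints active at $\hat y$. By (2), $\lambda=0$. □

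**Corollary 3.1** *For a nonempty set $C\subset\mathbb R^d$ the following are equivalent.*

(i) *$C$ is compact, convex and semialgebraic.*

(ii) *For some $m\ge d$, a translate of $C\times\{0\}\subset\mathbb R^m$ equals $\widehat D^*P_\Gamma(x)(y^*)$ for some $x$ and $y^*$, where $\Gamma$ is given by finitely many convex $C^2$ inequalities with a Slater point.*

*Proof* Theorem 3.1, applied to a translate of $C$, shows that (i) implies (ii). Conversely, each value is closed, convex and semialgebraic by Proposition 2.1. Its elements have norm at most $\|y^*\|$, since $P_\Gamma$ is nonexpansive. □

*Remark 3.1* For $\varepsilon=0$ the system in Theorem 3.1 satisfies CRCQ, and the nonempty sets (8) are boxes. The examples are thus arbitrarily small perturbations of a system covered by (3). The rank property in statement (3) of the theorem is the weak constant rank condition of [1]. Hence CRCQ in [14] cannot be replaced by this condition, even together with 2-LICQ and with LICQ at all other points.

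We turn to MPECs. In the next statement, B-stationarity and global optimality coincide.

**Theorem 3.2** *Let $C$, $\Gamma$ and $y^*$ be as constructed in Theorem 3.1. There is $\kappa>0$ such that the problems*
$$\begin{array}{ll}\text{minimize}&\langle y^*,y\rangle-\langle(a,0),x-\bar x\rangle+\kappa\|x-\bar x\|^2\\ \text{subject to}&0\in y-x+N_\Gamma(y),\end{array}$$
*indexed by $a\in\mathbb R^d$, behave as follows. If $a\in C$, then $(\bar x,\bar y)$ is the unique global solution. If $a\notin C$, then $(\bar x,\bar y)$ is not B-stationary.*

*Proof* B-stationarity means that $(a,0)\in\widehat D^*P_\Gamma(\bar x)(y^*)$. This proves the second assertion.

Let $a\in C$. Write $w=(a,0)\in\mathbb R^{m-1}$, $y^*=(c,0)$, $x-\bar x=(h,\rho)$ and $P_\Gamma(x)=(v,t)$. The KKT conditions of the projection read
$$h=v+\sum_i\lambda_iQ_iv+\nu,\qquad\sum_i\lambda_i=1+t-\rho,$$
where $\nu\le0$, $\lambda\ge0$, and $v\in R_i$ whenever $\lambda_i>0$. For these indices, (8) gives $\langle Q_iw,v\rangle\le\langle c-w,v\rangle$. Since $\langle w,\nu\rangle\le0$, we obtain
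$$\langle w,h\rangle-\langle c,v\rangle\le(t-\rho)\langle c-w,v\rangle\le2\|c-w\|\,\|x-\bar x\|^2 .$$
The last step uses $\|(v,t)\|\le\|x-\bar x\|$. Any $\kappa>2\max_{a\in C}\|c-(a,0)\|$ therefore makes the objective positive at all feasible points with $x\ne\bar x$. At $(\bar x,\bar y)$ it is zero. □

The obstruction comes from the constraint set and does not depend on the particular mapping $F$.

**Corollary 3.2** *There is a system (7) with properties (2) and (3) of Theorem 3.1 for which the following holds. Let $F$ be any $C^1$ mapping and $\hat x$ any point such that $F(\hat x,0)=(0,1)$ and $\nabla_xF(\hat x,0)$ is surjective. Then $\widehat N_{\operatorname{Gr}S}(\hat x,0)$ is not a finite union of sets with semidefinite representations.*

*Proof* Apply Theorem 3.1 to a translate $C$ of a compact convex semialgebraic set without a semidefinite representation [20]. By (6), the cones in question are injective linear images of one and the same cone $\mathcal N$. If one of them were such a union, the same would hold for $\widehat N_{\operatorname{Gr}P_\Gamma}(\bar x,\bar y)$, and hence for $C$. Being convex, $C$ would equal the convex hull of this union and so have a semidefinite representation. This is a contradiction. □

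The optimality conditions in [14, Theorems 3.4 and 4.2] are finite disjunctions of linear systems in the objective gradient and auxiliary variables. Consider any condition of this type. Its coefficients may depend arbitrarily on the GE and the reference point, and linear matrix inequalities may be used as well.

For the GEs of Corollary 3.2, such a condition either accepts an objective with a first-order descent direction or rejects a B-stationary gradient. In the second case it is not a necessary condition, because every B-stationary gradient belongs to a smooth objective minimized at the reference point [18, Theorem 6.11]. This conclusion does not cover conditions that are nonlinear in the auxiliary variables, such as those in [9].

## 4 When the multipliers form a segment

Theorem 3.1 puts no bound on $m$ or on $\dim\Lambda$. We first record two situations in which its conclusion cannot hold for all $C$.

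**Proposition 4.1** *Let the assumptions of Proposition 2.1 hold.*

(i) *If $m\le3$, then all values of $\widehat D^*S(\bar x,\bar y)$ are polyhedral.*

(ii) *If $\dim\Lambda\le1$, then all values of $\widehat D^*S(\bar x,\bar y)$ have semidefinite representations.*

*Proof* By (5) it suffices to prove the respective property for the cones $R_\lambda^0$, $\lambda\in\mathcal E$.

(i) If $F(\bar x,\bar y)=0$, then MFCQ gives $\Lambda=\{0\}$, and the only region is $K$. Otherwise $K$ lies in a subspace of dimension at most two. The closed convex hull of each cone $R_\lambda$ is then polyhedral, and so is its polar.

(ii) Here $R_\lambda=\{h\in K\mid\langle h,Bh\rangle\ge0\}$ for a single matrix $B$. Its polar cone equals that of $\operatorname{conv}(R_\lambda\cap[-1,1]^m)$. For large $T$, the latter set is a projection of the convex hull of
$$\{(h,\theta)\in(K\cap[-1,1]^m)\times[0,T]\mid\langle h,Bh\rangle=\theta\}.$$
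By Santana and Dey [19, Theorem 1], the convex hull of the solutions of one quadratic equation in a polytope is second-order cone representable. In particular, it has a semidefinite representation. □

The bound $m\le3$ is sharp.

*Example 4.1* In (7) take $m=4$, $W=\mathbb R^3_+$, $Q_0=2I$ and $Q_1=7I-2\,\mathbf 1\mathbf 1^T$. The eigenvalues of $Q_1$ are $7,7,1$. We have
$$R_0=\{v\mid\sqrt5\,\|v\|\le\sqrt2\,\sigma(v)\},$$
since the nonzero elements of this circular cone have positive coordinates. Its polar is $\{\xi\mid\|\xi\|\le-\sqrt2\,\sigma(\xi)\}$. The region $R_1$ contains the three unit vectors, so its polar is $\mathbb R^3_-$. For $c=3\cdot\mathbf 1$, the set (8) therefore consists of all $(w,0)$ with
$$w\ge0,\qquad8w_j-2\sigma(w)\le3\quad(j=1,2,3),\qquad\|\mathbf 1-w\|\le\sqrt2\,(3-\sigma(w)).$$
The linear inequalities are strict at $w=\mathbf 1$. Near this point the set is a circular cone, so it is not polyhedral. In particular, (3) fails for every choice of the multiplier.

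Next we show that the representations in Proposition 4.1(ii) cannot always be small. Here we do not claim LICQ away from $\bar y$.

**Theorem 4.1** *Let $P\subset[0,1]^d$ be a polytope given by $r$ linear inequalities, and suppose that $P_I:=\operatorname{conv}(P\cap\{0,1\}^d)$ has an interior point $\xi^0$. Then there is a system (7) with $k=1$, $m=2d+3$ and at most $d+r+4$ constraints such that one value of $\widehat D^*P_\Gamma(\bar x)$ equals $C\times\{0\}$, where $C$ is a translate of the polar polytope of $P_I-\xi^0$.*

*Proof* Choose $a^0$ so that the polytope
$$C:=\{a\mid\langle a-a^0,\xi-\xi^0\rangle\le1\ \text{for all }\xi\in P_I\}$$
lies in the open positive orthant. With $z=(\zeta,\eta,\xi)\in\mathbb R\times\mathbb R\times\mathbb R^d$, define
$$Z:=\{z\mid0\le\eta\le\zeta,\ \xi\in\eta P\},\qquad e:=(1,0,0),$$
$$g_1(z):=\eta(\zeta-\eta)+\sum_j\xi_j(\zeta-\xi_j),\qquad\varphi(a,z):=\langle a-a^0,\xi-\eta\xi^0\rangle-\eta .$$
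The cone $Z$ has nonempty interior and is given by at most $r+2$ inequalities. Moreover, $\zeta>0$ on $Z\setminus\{0\}$. Condition (a) of Proposition 3.1 is evident.

On $\Delta$ all coordinates lie in $[0,1]$. Hence $g_1\ge0$ on $\Delta$, and its zero set there is
$$V=\{e\}\cup\{(1,1,\xi)\mid\xi\in P\cap\{0,1\}^d\}.$$
A vector $a$ lies in $C$ if and only if $\varphi(a,\cdot)\le0$ on $V$. This gives (c).

If $z\in\Delta$, $\hat z\in V$ and $\|z-\hat z\|_\infty\le\frac12$, then $g_1(z)\ge\frac12\|z-\hat z\|_1$. By compactness, $\operatorname{dist}(z,V)$ is bounded by a constant multiple of $g_1(z)$ on all of $\Delta$. The functions $\varphi(a,\cdot)$, $a\in C$, are uniformly Lipschitz, so (b) follows.

Proposition 3.1 now gives the result, with $d+(d+2)+1$ variables and at most $d+(r+2)+2$ constraints. □

**Corollary 4.1** *Each of the following occurs for a sequence of systems (7) with $s\to\infty$ constraints, with $m\le s$, and with a segment as multiplier set.*

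(i) *Some value of $\widehat D^*P_\Gamma(\bar x)$ is a polytope whose linear representations all have size $2^{\Omega(s/\log s)}$.*

(ii) *Some value of $\widehat D^*P_\Gamma(\bar x)$ is a polytope whose semidefinite representations all have size $2^{\Omega(s^{1/13})}$.*

*Proof* The least sizes of linear and semidefinite representations of a polytope are the nonnegative rank and the positive semidefinite rank of its slack matrix; see [11]. Polarity transposes this matrix, so it suffices to bound these sizes for $P_I$ in Theorem 4.1. In both cases below $P_I$ is full-dimensional and $m\le s=O(d)$.

(i) Göös, Jain and Watson [10] construct graphs of bounded degree on $d$ nodes whose independent set polytopes need linear size $2^{\Omega(d/\log d)}$. Let $P$ be given by $0\le\xi\le\mathbf 1$ and $\xi_i+\xi_j\le1$ for all edges $ij$.

(ii) Lee, Raghavendra and Steurer [16] show that the correlation polytope $\operatorname{conv}\{(\theta_i\theta_j)_{i\le j}\mid\theta\in\{0,1\}^l\}$ needs semidefinite size $2^{\Omega(l^{2/13})}$. Here $d=l(l+1)/2$. Let $P$ be given by $0\le\xi\le\mathbf 1$ and
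$$\xi_{ii}+\xi_{jj}-1\le\xi_{ij}\le\min\{\xi_{ii},\xi_{jj}\}\qquad(i<j).\qquad\square$$

## 5 Conclusions

Under MFCQ and a surjective derivative in the parameter, the values of the regular coderivative are closed, convex and semialgebraic. For projections onto convex constraint sets they are also bounded, and nothing more can be said about their shape without further assumptions. This remains true for convex quadratic constraints that violate LICQ at a single point. Any exact extension of the formula of [14] by finitely many linear or semidefinite systems must therefore exclude some of these constraint sets. If the multipliers form a segment, such a description exists, but its size is not polynomially bounded.

Our use of resolution of singularities gives no useful bound on $m$ or $k$ in terms of $C$. We also do not know the least dimension of $\Lambda$ for which a value without a semidefinite representation occurs. By Proposition 4.1 it is at least two.

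## References

1. Andreani, R., Martínez, J.M., Schuverdt, M.L.: On second-order optimality conditions for nonlinear programming. Optimization **56**, 529–542 (2007)
2. Bierstone, E., Milman, P.D.: Semianalytic and subanalytic sets. Publ. Math. IHÉS **67**, 5–42 (1988)
3. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
4. Bolte, J., Le, Q.-T., Pauwels, E., Vaiter, S.: Geometric and computational hardness of bilevel programming. arXiv:2407.12372 (2024)
5. Chieu, N.H., Hien, L.V.: Computation of graphical derivative for a class of normal cone mappings under a very weak condition. SIAM J. Optim. **27**, 190–204 (2017)
6. Daniilidis, A., Deville, R., Tapia-García, S.: All convex bodies are in the subdifferential of some everywhere differentiable locally Lipschitz function. arXiv:2405.09206 (2024)
7. Gfrerer, H., Outrata, J.V.: On computation of generalized derivatives of the normal-cone mapping and their applications. Math. Oper. Res. **41**, 1535–1556 (2016)
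8. Gfrerer, H., Outrata, J.V.: On computation of limiting coderivatives of the normal-cone mapping to inequality systems and their applications. Optimization **65**, 671–700 (2016)
9. Gfrerer, H., Ye, J.J.: New sharp necessary optimality conditions for mathematical programs with equilibrium constraints. Set-Valued Var. Anal. **28**, 395–426 (2020)
10. Göös, M., Jain, R., Watson, T.: Extension complexity of independent set polytopes. SIAM J. Comput. **47**, 241–269 (2018)
11. Gouveia, J., Parrilo, P.A., Thomas, R.R.: Lifts of convex sets and cone factorizations. Math. Oper. Res. **38**, 248–264 (2013)
12. Guillemin, V., Pollack, A.: Differential Topology. Prentice-Hall, Englewood Cliffs (1974)
13. Henrion, R., Kruger, A.Y., Outrata, J.V.: Some remarks on stability of generalized equations. J. Optim. Theory Appl. **159**, 681–697 (2013)
14. Henrion, R., Outrata, J.V., Surowiec, T.: On regular coderivatives in parametric equilibria with non-unique multipliers. Math. Program. Ser. B **136**, 111–131 (2012)
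15. Hironaka, H.: Resolution of singularities of an algebraic variety over a field of characteristic zero I, II. Ann. Math. **79**, 109–326 (1964)
16. Lee, J.R., Raghavendra, P., Steurer, D.: Lower bounds on the size of semidefinite programming relaxations. In: Proc. 47th ACM Symposium on Theory of Computing, pp. 567–576 (2015)
17. Netzer, T., Plaumann, D.: Geometry of Linear Matrix Inequalities. Birkhäuser, Cham (2023)
18. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
19. Santana, A., Dey, S.S.: The convex hull of a quadratic constraint over a polytope. SIAM J. Optim. **30**, 2983–2997 (2020)
20. Scheiderer, C.: Spectrahedral shadows. SIAM J. Appl. Algebra Geom. **2**, 26–44 (2018)
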